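# THE OPTIMAL QUERY BUDGET FOR ACTIVE HYPOTHESIS ANALYSIS UNDER COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing among hypotheses from unreliable yes/no answers is difficult when the hypotheses agree on most questions. For Active Hypothesis Analysis (AHA), Anonymous (2027) prove that about $\log n/[\alpha(1-2\sqrt{\eta(1-\eta)})]$ rounds concentrate the posterior over $n$ candidates, where $\alpha$ is the query coverage and $\eta$ the response error. We determine the optimal worst-case budget under the same hypotheses. It is $\log n/C(\alpha,\eta)+O(\sqrt{\log n})$, for an explicit rate $C$ that exceeds the earlier one by a factor of order $\log(1/\alpha)$. Greedy information gain attains this budget without exploration. On suitable pools of DAGs, no controller does better. We also prove an explicit exponential failure bound, which gives the optimal order jointly in pool size, coverage and confidence. As a consequence, at any fixed noise level, information gain with a tempered update is within a factor $O(\log n/\log\log n)$ of the best controller on every pool.

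## 1 INTRODUCTION

A reasoning system that keeps several interpretations of a text needs evidence to separate them, and each piece of evidence costs a model call. AHA (Anonymous, 2027) selects binary checks by information gain and updates a posterior over the interpretations. Its main guarantee, Theorem 2 of that paper, gives the target posterior mass above $1-\delta$, with probability at least $1-\beta$, once

$$T\ \ge\ \frac{\log((n-1)/\beta)+\frac12\log((1-\delta)/\delta)}{\alpha(1-b_\eta)},\qquad b_\eta=2\sqrt{\eta(1-\eta)}. \tag{1}$$

The proof applies equally to random checks and makes no use of the acquisition rule. This leaves a basic question: *given coverage $\alpha$, how many checks are needed, and does information gain attain that number?*

One might expect the answer to depend on the information in the best single check. That quantity can be of order $\alpha$, so it would improve (1) only by a constant at fixed noise. However, a surprising answer to an unbalanced check makes the same check more balanced. Repeating it then yields much more information. These rare episodes raise the average gain to order $\alpha\log(1/\alpha)$.

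**What is proved.** The optimal rate is the information per sample of one sequential test on one biased bit. Greedy selection achieves at least this rate on every pool, even though it may switch checks in any round. The guarantees hold on average under any initial prior. They hold for each fixed target when the initial prior is suitably randomized. A uniform start cannot give the fixed-target conclusion (Appendix A.7).

**Contributions.** **(1)** We replace the rate $\alpha(1-b_\eta)$ by an explicit larger rate $C(\alpha,\eta)$ (Theorem 1). **(2)** We prove a matching strong converse, which locates the optimal budget within $O(\sqrt{\log n})$ rounds (Theorem 2). **(3)** We give an explicit exponential bound valid at every budget (Theorem 3). **(4)** We deduce the minimax order and a sublogarithmic competitive ratio (Corollaries 1 and 2).

## 2 RELATED WORK: NOISY SEARCH AND GREEDY ACQUISITION

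**Noiseless identification.** Moshkov (1983) and Hegedűs (1995) identify one of $n$ concepts with $O(X\log n/\log X)$ queries, where $X$ is the extended teaching dimension. Li et al. (2020) prove an $O(\log n/\log\log n)$ ratio for greedy decision trees under a uniform prior. Theorem 3 and Corollary 2 obtain analogous savings under noise.

**Competitive guarantees with noise.** Chen et al. (2015) compare greedy information gain with optimal policies under a separability condition. At fixed noise, Gan et al. (2021) obtain a ratio $O(\log n\log(n/\beta))$ for expected cost. Price & Zhou (2023) obtain logarithmic overhead in agnostic active learning. These benchmarks differ from our fixed-budget one. Proposition 1 adapts the majority-answer argument that Price & Zhou use.

**Borrowed tools.** Tempered likelihoods and their norms come from Gallager (1965). Conservative updates for noisy search appear in Burnashev & Zigangirov (1974) and Nowak (2011). Dasgupta (2005) and Golovin et al. (2010) measure progress by separated pairs. Our rate is an index in the sense of Gittins (1979), and Chandrasekaran & Karp (2014) use index monotonicity to prove greedy optimality for finding a biased coin among independent coins. Our converse combines the information-density bound of Verdú & Han (1994) with a soft-covering argument (Han & Verdú, 1993).

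**Closest results.** Nowak (2011) proves exponential convergence for neighborly classes. Chattopadhyay et al. (2024) bound the expected number of greedy tests when sufficiently balanced tests are always available. Naghshvar et al. (2013) bound the expected budget with leading term $\log n$ divided by a guaranteed one-step divergence, and show that this is optimal for sufficiently rich query families. On the pools of Theorem 2 at the uniform belief, their divergence tends to the one-step information, which is of order $\alpha$. Our rate exceeds it by a factor of order $\log(1/\alpha)$.

## 3 PRELIMINARIES: CANDIDATE POOLS WITH QUERY COVERAGE

**Pools and answers.** A pool is a set $\mathcal G=\{G_1,\dots,G_n\}$, $n\ge2$, with predictions $\hat r_k(q)\in\{0,1\}$ on a finite set $\mathcal Q$ of checks. In AHA, candidates are DAGs and checks ask about reachability. Our upper bounds allow arbitrary predictions. Logarithms are natural and $h$ is binary entropy.

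**Assumption 1** (Response model of Anonymous, 2027). *The target $G_\star$ is in the pool. Given the target, the history and the selected check $q_t$, the answer $r_t$ differs from $\hat r_\star(q_t)$ with probability $\eta\in(0,\frac12)$.*

Write $W(r\mid x)$ for this binary channel, and set

$$\gamma=1-2\eta,\qquad \lambda=\log\frac{1-\eta}{\eta},\qquad I(p)=h(\eta+\gamma p)-h(\eta).$$

For a distribution $w$ on the pool, let $w(q)=\sum_kw_k\hat r_k(q)$. The information gain of $q$ is $I(w(q))$.

**Definition 1** (Coverage). *A pool has coverage $\alpha$ if some distribution $\mu$ on $\mathcal Q$ satisfies $\mu\{q:\hat r_j(q)\ne\hat r_k(q)\}\ge\alpha$ for all $j\neq k$.*

This requires nothing beyond the hypothesis of (1). In the first round, that hypothesis puts the target at $\mu$-distance at least $\alpha$ from every other candidate, where $\mu$ is the known law of $q_1$. Delete the candidates lacking this property. The remaining pool contains the target and has coverage $\alpha$. If all predictions are distinct, uniform $\mu$ gives coverage $1/|\mathcal Q|$.

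Drawing two candidates independently from $w$ and averaging over $q\sim\mu$ gives

$$\max_q\,2w(q)(1-w(q))\ \ge\ \alpha\,(1-\|w\|_2^2)\qquad\text{for every }w. \tag{2}$$

Our upper bounds use only (2). Let $\alpha_0(\mathcal G)\le1$ be the largest $\alpha$ for which it holds.

**Definition 2** (Optimal budgets). *$\mathrm{OPT}(\mathcal G,\eta,\beta)$ is the least $T$ for which some randomized adaptive controller asks $T$ checks and misidentifies each target with probability at most $\beta$. Its maximum over pools of size $n$ and coverage $\alpha$ is $T^*(n,\alpha,\eta,\beta)$.*

## 4 THE CONTROLLER AND ITS INFORMATION RATE

**Select, ask, reweight.** Information gain is symmetric and strictly concave in $w(q)$, so it selects a most balanced check.

> **Algorithm 1** AHA$(\nu,\rho)$, with positive prior $\nu$ and tempering $\rho\ge0$
>
> 1. Set $\pi^{(0)}_k\propto\nu_k^{1/(1+\rho)}$.
> 2. For $t=1,\dots,T$, choose $q_t$ with $\pi^{(t-1)}(q_t)$ closest to $\frac12$, using any fixed tie rule. Observe $r_t$ and set $\pi_k^{(t)}\propto\pi_k^{(t-1)}W(r_t\mid\hat r_k(q_t))^{1/(1+\rho)}$.
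> 3. Return $\pi^{(T)}$ and a candidate of largest weight.

With uniform $\nu$ and $\rho=0$, this is the calibrated controller of Anonymous (2027) with exploration switched off. Taking $\rho>0$ raises its update noise to $1/(1+e^{\lambda/(1+\rho)})$.

**Lemma 1** (From priors to fixed targets). *Fix the pool, $\eta$, $\rho$, $T$ and $\delta$. Suppose that for every positive $\nu$, AHA$(\nu,\rho)$ satisfies $\Pr\{\pi_\star^{(T)}\le1-\delta\}\le\beta$ when $\star\sim\nu$. Then there is a finitely supported law for $\nu$ under which the same bound holds for each fixed target.*

**The rate.** Consider one bit that equals $1$ with prior probability $s<\frac12$. Ask about it repeatedly until its posterior leaves $[s,1-s)$. Put $A=\log\frac{1-s}{s}$ and $m=\lceil2A/\lambda\rceil$. The exit values, and the probability of the upper exit, are

$$s_-=\frac1{1+e^{A+\lambda}},\qquad s_+=\frac1{1+e^{A-m\lambda}},\qquad u=\frac{s-s_-}{s_+-s_-}.$$

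With $\varphi(p)=(1-2p)\log\frac{1-p}{p}$, the expected entropy reduction divided by the expected duration is

$$R(s)=\gamma\lambda\,\frac{h(s)-(1-u)h(s_-)-u\,h(s_+)}{(1-u)\varphi(s_-)+u\,\varphi(s_+)-\varphi(s)}. \tag{3}$$

For $0<\alpha<\frac12$, define

$$C(\alpha,\eta)=R(s_\alpha),\qquad s_\alpha=\tfrac12\big(1-\sqrt{1-2\alpha}\big).$$

Thus $2s_\alpha(1-s_\alpha)=\alpha$. In coding theory, $s_\alpha$ is the Johnson radius for relative distance $\alpha$ (Johnson, 1962).

**Worked example.** Let $\eta=0.1$ and $\alpha=0.0198$, so that $s_\alpha=0.01$ and $m=5$. The rate in (1) is $0.0079$ nats per check. The one-step information $I(s_\alpha)$ is $0.0172$, and $C$ is $0.0366$.

## 5 ANALYSIS: SHARP BUDGETS AND EXPONENTIAL TAILS

### 5.1 The exact cost of a larger pool

**Lemma 2** (Size of the rate). *We have $C(\alpha,\eta)\ge I(s_\alpha)>\alpha(1-b_\eta)$. For fixed $\eta$,*

$$C(\alpha,\eta)\sim\frac{(1-2\eta)^2}{2(1-\eta)}\,\alpha\log\frac1\alpha\qquad(\alpha\to0).$$

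*For $s\le\frac14$, also $R(s)\le4\gamma\lambda\,s\log(1/s)$.*

**Theorem 1** (Concentration at the optimal rate). *Fix $\alpha,\eta\in(0,\frac12)$ and $\beta,\delta\in(0,1)$. There is a constant $B=B(\alpha,\eta,\beta,\delta)$ with the following property. For every pool satisfying (2), every positive $\nu$ and every*

$$T\ \ge\ \frac{\log n}{C(\alpha,\eta)}+B\sqrt{\log n},$$

*AHA$(\nu,0)$ satisfies $\Pr\{\pi^{(T)}_\star\le1-\delta\}\le\beta$ when $\star\sim\nu$. With the random prior of Lemma 1, the bound holds for each fixed target.*

The proof assigns each check a value that measures the extra information available from repeating it. This value increases with balance, so switching to a more balanced check never loses any of it.

**Theorem 2** (Strong converse). *Fix $\alpha,\eta\in(0,\frac12)$ and $\beta\in(0,1)$. There is a constant $B'$ such that, for all large $n$, some pool of $n$ DAGs with reachability checks has coverage $\alpha$ and the following property. Every controller with*

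$$T\ \le\ \frac{\log n}{C(\alpha,\eta)}-B'\sqrt{\log n}$$

*misidentifies a uniformly drawn target with probability greater than $\beta$. Consequently,*

$$T^*(n,\alpha,\eta,\beta)=\frac{\log n}{C(\alpha,\eta)}+O(\sqrt{\log n}).$$

The hard pools are random bipartite DAGs. Until nearly $\log n$ nats have been collected, their edges behave like independent biased bits. The same value function then limits every controller.

### 5.2 When the confidence must be high

Theorem 1 holds the other parameters fixed as $n$ grows. The next bound is explicit in all of them.

**Theorem 3** (Finite-budget exponential bound). *Let the pool satisfy (2) with $0<\alpha\le\frac12$, and let $0<\rho\le\frac13$. For every positive $\nu$, every $T$ and every $\delta\in(0,1)$, AHA$(\nu,\rho)$ with $\star\sim\nu$ satisfies*

$$\Pr\{\pi_\star^{(T)}\le1-\delta\}\ \le\ 2\,n^\rho\,\delta^{-(1+\rho)/2}\exp\!\Big(-\tfrac14\alpha\gamma^2(1-\alpha^{\rho/2})\,T\Big). \tag{4}$$

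*In particular, for $\rho=1/(5\log(1/\alpha))$, the failure probability is at most $\beta$ once*

$$T\ \ge\ \frac{43}{\alpha\gamma^2}\left(\frac{\log n}{5\log(1/\alpha)}+\log\frac2{\beta\delta}\right). \tag{5}$$

*With the random prior of Lemma 1, both statements hold for each fixed target.*

Since $\gamma^2/2\le1-b_\eta\le\gamma^2$, the budget (5) divides the $\log n$ term of (1) by $\log(1/\alpha)$, up to an absolute constant. The proof follows the total weight of candidate pairs, corrected for the fraction that the best check separates.

## 6 CONSEQUENCES: CAN ANOTHER CONTROLLER DO MUCH BETTER?

**Proposition 1** (Lower bounds on every pool). *If the candidates have distinct predictions and $\beta\le\frac18$, then*

$$\mathrm{OPT}(\mathcal G,\eta,\beta)\ \ge\ \max\left\{\frac{\log(1/(4\beta))}{4\gamma\lambda\,\alpha_0(\mathcal G)},\ \frac{\frac78\log n-\log2}{\gamma^2}\right\}.$$

In both corollaries, $\beta\le\frac18$ and $\eta\in[\eta_0,\frac12)$ for a fixed $\eta_0>0$. Implied constants depend only on $\eta_0$.

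**Corollary 1** (Minimax order). *There is an absolute $n_0$ such that, for $\alpha\le\frac14$ and $n\ge\max\{n_0,(\alpha\gamma^2)^{-4}\}$,*

$$T^*(n,\alpha,\eta,\beta)=\Theta\!\left(\frac1{\alpha\gamma^2}\Big(\frac{\log n}{\log(1/\alpha)}+\log\frac1\beta\Big)\right).$$

**Corollary 2** (Competitive ratio). *Let $n\ge16$ and $\rho=1/(3\log\log n)$. On every pool with distinct predictions, Algorithm 1 with the random prior of Lemma 1 identifies each target with probability at least $1-\beta$ using*

$$O\!\Big(\frac{\log n}{\log\log n}\Big)\cdot\mathrm{OPT}(\mathcal G,\eta,\beta)$$

*checks. With a uniform start, the same holds on average over targets.*

**Limitations.** Assumption 1 requires repeated checks to have independent errors, which a language model may violate. The constant $B$ can be large, and the constants in (4) are not sharp, so (1) may be numerically better on small pools. Lemma 1 is an existence statement, although its mixture needs no model calls to determine. The results concern candidate identification and do not certify entailment.

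## 7 CONCLUSION

Under coverage $\alpha$, the worst-case cost of identifying one of $n$ candidates is $\log n/C(\alpha,\eta)+O(\sqrt{\log n})$ checks. Greedy information gain attains this cost. Its advantage over one-step estimates comes from following up surprising answers, and the advantage grows without bound as coverage decreases.

## A FULL PROOFS AND SCOPE CHECKS

### A.1 Fixed targets and the rate formula

*Proof of Lemma 1.* Let $e(\nu)\in[0,1]^n$ list the failure probabilities of AHA$(\nu,\rho)$ under the $n$ targets. Only finitely many such vectors occur. Each is determined by a query tree of depth $T$ and a set of failing targets at each leaf.

By hypothesis, $\min_e\langle\nu,e\rangle\le\beta$ for all positive $\nu$, and by continuity for all $\nu$. The minimax theorem for finite games gives a mixture of these vectors whose coordinates are all at most $\beta$. ∎

**Derivation of (3).** Each answer moves the log-odds $z=\log\frac{1-p}p$ of the bit by $\pm\lambda$. The walk starts at $A$ and stops at $A+\lambda$ or $A-m\lambda$, at a time $\tau$ of finite mean. The posterior $p_t$ is a bounded martingale, which gives $u$. The log-odds in favor of the true value has drift $\gamma\lambda$, and its mean given the answers is $\varphi(p_t)$. Wald's identity therefore gives $\gamma\lambda\,\mathbb E\tau=\mathbb E\varphi(p_\tau)-\varphi(s)$. Hence (3) says

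$$R(s)=\frac{h(s)-\mathbb Eh(p_\tau)}{\mathbb E\tau}=\frac{\mathbb E\sum_{t<\tau}I(p_t)}{\mathbb E\tau}. \tag{6}$$

*Proof of Lemma 2.* Before time $\tau$ we have $p_t\in[s,1-s]$, so $R(s)\ge I(s)$. Let $X\sim\mathrm{Bernoulli}(s)$ and let $\bar W$ be the law of the answer. By Jensen and then Cauchy–Schwarz,

$$I(s)\ge-2\log\sum_r\sqrt{\bar W(r)}\;\mathbb E\sqrt{W(r\mid X)}\ge-\log\sum_r\Big(\mathbb E\sqrt{W(r\mid X)}\Big)^2.$$

The last sum equals $1-2s(1-s)(1-b_\eta)$, which proves the first claim.

As $s\to0$, we have $s_-\sim e^{-\lambda}s$, $1-s_+\in(s_-,s]$ and $u=O(s)$. The numerator of the fraction in (3) is asymptotic to $(1-e^{-\lambda})s\log(1/s)$, and its denominator tends to $\lambda$. The second claim follows from $1-e^{-\lambda}=\gamma/(1-\eta)$ and $s_\alpha\sim\alpha/2$.

Since $\mathbb Ep_\tau=s$, the same numerator and denominator are the expected gaps between $-h$, respectively $\varphi$, and its tangent line at $s$. At $s_-$ the ratio of these gaps is at most $s$, because $-h''/\varphi''=p(1-p)$. At $s_+$ the first gap is the binary divergence $\mathrm{kl}(s_+\|s)\le\log(1/s)$. For $s\le\frac14$, the second gap is at least $-\varphi'(s)(1-2s)\ge(1-2s)^2/s\ge1/(4s)$. This proves the third claim. ∎

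### A.2 The value of a repeatable check

Let $(Pg)(p)=\mathbb Eg(p')$, where $p'$ is the posterior of a Bernoulli$(p)$ bit after one answer.

**Lemma 3** (Monotone value function). *For $s\in(0,\frac12)$ there is a Lipschitz function $g:[0,1]\to[0,m2^m]$ that is symmetric about $\frac12$, zero on $[0,s]$ and nondecreasing on $[0,\frac12]$. The function $F=I+Pg-g$ is Lipschitz and satisfies:*

*(a) $F(p)\ge R(s)$ for all $p\in[s,1-s]$;*

*(b) $F(p)\le R(s)$ whenever $\log\frac{1-p}p\in\pm A+\lambda\mathbb Z$.*

*Proof.* We first work with the absolute log-odds $x$ on the set $\mathcal L=\{|A+j\lambda|:j\in\mathbb Z\}$. One answer sends $x$ to $x+\lambda$ with probability $\varpi(x)=\frac12+\frac\gamma2\tanh(x/2)$, and otherwise to $|x-\lambda|$. The function $\varpi$ increases in $x$, and $I$ decreases in $x$.

**Step 1: if $f$ is nonincreasing on $\mathcal L$, then so is $f+Pf$.** With $c=\operatorname{dist}(A,\lambda\mathbb Z)$, the points of $\mathcal L$ are $c\le\lambda-c\le\lambda+c\le2\lambda-c\le\cdots$. Consecutive distinct points $x<x'$ therefore satisfy $x+x'\ge2\lambda$ or $x+x'=\lambda$.

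In the first case $|x-\lambda|\le|x'-\lambda|$, so

$$Pf(x)\ge\varpi(x)f(x'+\lambda)+(1-\varpi(x))f(|x'-\lambda|)\ge Pf(x').$$

In the second case $|x-\lambda|=x'$ and $|x'-\lambda|=x$. The first inequality then fails by at most $f(x)-f(x')$, and the second still holds. Adding $f$ repairs the loss.

**Step 2: construction on $\mathcal L$.** On the finite set $\mathcal L\cap[0,A]$, let $\bar P$ be the chain that takes one step and is reset to $A$ if it exceeds $A$. Every state communicates with $A$, so this chain is irreducible. Let $\bar R$ be the stationary mean of $I$, and define

$$g_0=\frac12\sum_{t\ge0}\Big(\frac{\mathrm{Id}+\bar P}2\Big)^t(I-\bar R).$$

The series converges geometrically, and $g_0-\bar Pg_0=I-\bar R$. Apply Step 1 to functions extended as constants beyond $A$. It shows that every term of the series is nonincreasing.

Put $g=g_0-g_0(A)$ up to $A$, and $g=0$ beyond $A$. Then $g$ is nonnegative and nonincreasing, and $F=\bar R$ on $\mathcal L\cap[0,A]$. For $x>A$ in $\mathcal L$ we have $g(x)=g(A)$, so Step 1 gives $Pg(x)\le Pg(A)$. Thus $F(x)\le F(A)=\bar R$.

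Now sum $F=\bar R$ along the stopped walk in (6) and take expectations. The function $g$ vanishes at the start and at both exits, so $\bar R=R(s)$. This proves (b).

From any state, $\bar P$ reaches $A$ within $m$ steps with probability at least $2^{-m}$. The value $g(x)$ is the expected sum of $I-\bar R\le1$ before this happens. Hence $g\le m2^m$.

**Step 3: interpolation.** Return to the variable $p$. The points with log-odds in $\pm A+\lambda\mathbb Z$ divide $(0,1)$ into cells. Extend $g$ affinely in $p$ on each cell, with $g(0)=g(1)=0$. This preserves its symmetry, monotonicity and range. Only finitely many pieces are nonzero, so $g$ and $F$ are Lipschitz.

The Bayes update for either answer shifts the log-odds by $\pm\lambda$, so it maps cells onto cells. For a fixed answer $r$, both $\Pr(r)$ and $\Pr(r)\,p'$ are affine in $p$. Hence $Pg$ is affine on each cell. Since $I$ is concave, $F$ is concave on each cell. It equals $R(s)$ at the endpoints of every cell in $[s,1-s]$, which proves (a). ∎

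### A.3 Concentration at the optimal rate

Consider any deterministic controller with $\star\sim\nu$, and let $\pi^{(t)}$ be the exact posterior. Define

$$\iota_T=\log\frac{\pi^{(T)}_\star}{\nu_\star},\qquad J_T=\sum_{t=1}^TI\big(\pi^{(t-1)}(q_t)\big).$$

If $\bar W_t$ is the law of $r_t$ given the history $\mathcal F_{t-1}$, then

$$\iota_T-J_T=\sum_t\big[\log W(r_t\mid\hat r_\star(q_t))+h(\eta)\big]+\sum_t\big[-\log\bar W_t(r_t)-h(\bar W_t(1))\big].$$

The first sum has independent centered terms. The second is an $(\mathcal F_t)$-martingale. All terms are at most $\lambda$ in absolute value, so

$$\mathbb E\iota_T=\mathbb EJ_T,\qquad\mathbb E|\iota_T-J_T|\le2\lambda\sqrt T. \tag{7}$$

*Proof of Theorem 1.* Take $s=s_\alpha$, $C=R(s)$ and $g$ from Lemma 3. Constants $B_i$ depend only on $\alpha,\eta,\beta,\delta$. Put

$$\sigma_t=\max_q\min\{\pi^{(t)}(q),1-\pi^{(t)}(q)\},\qquad\Gamma_t=\|\pi^{(t)}\|_2^2.$$

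**Amortized gain.** If $\sigma_t<s$, then (2) gives $2(s-\sigma_t)(1-s-\sigma_t)\le\alpha\Gamma_t$. Hence $s-\sigma_t\le\alpha\Gamma_t/(2-4s)$. Lemma 3(a) and the Lipschitz property give $F(\sigma_t)\ge C-B_1\Gamma_t$ in all cases.

The check just asked remains available, so the next selected check is at least as balanced under the new posterior. Monotonicity of $g$ yields

$$I(\sigma_t)+\mathbb E[g(\sigma_{t+1})\mid\mathcal F_t]-g(\sigma_t)\ \ge\ C-B_1\Gamma_t. \tag{8}$$

**The losses have bounded sum.** Let $\xi=\beta\delta/4$, and let $\tau$ be the first time that $\max_k\pi_k^{(t)}\ge1-\xi$. For $t<\tau$ we have $\Gamma_t\le1-\xi$, so (2) gives $\sigma_t\ge\alpha\xi/2$.

On the selected check, the mass $m_k$ that disagrees with candidate $k$ is at least $\sigma_t$. Each posterior coordinate is a martingale, and summing their conditional variances gives, for $t<\tau$,

$$\mathbb E[\Gamma_{t+1}\mid\mathcal F_t]-\Gamma_t=\sum_k\frac{(\pi_k^{(t)}\gamma m_k)^2}{\bar W_{t+1}(0)\bar W_{t+1}(1)}\ge(\gamma\alpha\xi)^2\,\Gamma_t.$$

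Since $0\le\Gamma_t\le1$, it follows that $\mathbb E\sum_{t<\tau}\Gamma_t\le(\gamma\alpha\xi)^{-2}$.

**Time to concentration.** Let $N_T=\sum_{t<T}\big(g(\sigma_{t+1})-\mathbb E[g(\sigma_{t+1})\mid\mathcal F_t]\big)$. This martingale has bounded increments. On $\{\tau>T\}$, summing (8) gives

$$CT-\log n\le(\iota_T-\log n)_++|\iota_T-J_T|+\max g+|N_T|+B_1\sum_{t<\tau}\Gamma_t.$$

The first term on the right has mean at most $1$, because $\Pr\{\iota_T>\log n+x\}\le\Pr\{\nu_\star<e^{-x}/n\}\le e^{-x}$. By (7), the whole right side has mean at most $B_2\sqrt T$. For $CT>\log n$, Markov's inequality gives

$$\Pr\{\tau>T\}\le\frac{B_2\sqrt T}{CT-\log n}.$$

This bound decreases in $T$. At $T=\log n/C+B\sqrt{\log n}$ it is at most $B_2(1/C+B/\sqrt{\log2})^{1/2}/(CB)$, which is at most $\beta/2$ for large $B$.

**The fixed horizon.** On $\{\tau\le T\}$, let $i$ be the leading candidate at time $\tau$. Given $\mathcal F_\tau$, the event $\star\ne i$ has probability at most $\xi$. The process $1-\pi_i^{(t)}$ is a nonnegative martingale, so the event $\pi_i^{(T)}\le1-\delta$ has probability at most $\xi/\delta$. The total failure probability is at most $\beta/2+2\xi/\delta=\beta$. ∎

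### A.4 Random pools and the converse

Let $N$ be a perfect square. Take $\sqrt N$ sources and $\sqrt N$ sinks, and include each source-to-sink edge independently with probability $p<\frac12$. Reachability in this DAG equals adjacency. There are at most $4N$ checks. Of these, $N$ read an edge and the others have constant predictions. A *random pool* consists of $n$ independent such graphs.

Write $\Pr_p$ for the experiment in which the target is a fresh random graph and the prior is the product law on all $2^N$ graphs. In that experiment, the edges remain independent under the posterior. Each edge probability $p_e$ satisfies the condition in Lemma 3(b), applied with $s=p$.

The sum $\sum_eg(p_e)$ starts at zero, stays nonnegative and changes only in the queried coordinate. Summing Lemma 3(b) therefore gives, for every deterministic query rule,

$$J_T\le R(p)\,T+N'_T, \tag{9}$$

where $N'_T$ is a centered martingale with increments bounded by $\max g$.

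**Lemma 4** (Transfer to a random pool). *Let $M,\xi>0$. Except with probability $(8N)^T\exp(-n\xi^2/(2M))$ over the pool, every deterministic $T$-round controller identifies a uniform target with probability at most*

$$M/n+\xi+{\Pr}_p\{\iota_T>\log M\},$$

*where the last term is computed with that controller's query rule.*

*Proof.* For a transcript $y=(q_t,r_t)_{t\le T}$, let $L_k(y)=\prod_tW(r_t\mid\hat r_k(q_t))$. Let $\bar L(y)$ be its mean over a random graph. For fixed $y$, the variables

$$X_k(y)=\frac{L_k(y)}{\bar L(y)}\,\mathbb 1\{L_k(y)\le M\bar L(y)\}$$

are independent, identically distributed and nonnegative, with second moment at most $M$. Chernoff's method and the inequality $e^{-x}\le1-x+x^2/2$ give

$$\Pr\Big\{\frac1n\sum_kX_k(y)<\mathbb EX_1(y)-\xi\Big\}\le e^{-n\xi^2/(2M)}.$$

Exclude this event for all transcripts, of which there are at most $(8N)^T$.

Now fix any controller, which may depend on the pool. Over the transcripts it can produce, $\bar L$ and each $L_k$ sum to one. Writing $\hat k(y)$ for its output, its success probability is

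$$\frac1n\sum_yL_{\hat k(y)}(y)\le\frac Mn+\frac1n\sum_{k,y}L_k(y)\mathbb 1\{L_k(y)>M\bar L(y)\}=\frac Mn+1-\sum_y\bar L(y)\frac1n\sum_kX_k(y).$$

Finally, $\sum_y\bar L(y)\,\mathbb EX_1(y)=\Pr_p\{\iota_T\le\log M\}$. ∎

*Proof of Theorem 2.* Put $\ell=\log n$ and $C=C(\alpha,\eta)$. We may pad the budget to $T=\lfloor\ell/C-B'\sqrt\ell\rfloor$. Choose

$$p=s_\alpha+1/\ell,\qquad N=\lceil\ell^2\rceil^2,\qquad M=n/\ell^3,\qquad\xi=\ell^{-1/2}.$$

Two graphs disagree on each edge with probability $2p(1-p)=\alpha+\Omega(1/\ell)$. By Hoeffding's inequality, all pairs disagree on at least $\alpha N$ edges, except with probability $n^2e^{-\Omega(\ell^2)}$. The exceptional probability in Lemma 4 is $\exp(O(\ell\log\ell)-\ell^2/2)$. For large $n$, some pool thus has coverage $\alpha$ and satisfies the conclusion of Lemma 4.

For $p$ slightly above $s_\alpha$, the integer $m$ in (3) equals its value at $s_\alpha$. For fixed $m$ the formula is smooth, with positive denominator. Hence $R(p)=C+O(1/\ell)$, and $\max g$ stays bounded. For large $n$,

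$$\log M-R(p)T\ge CB'\sqrt\ell/2.$$

By (7), (9) and Markov's inequality, $\Pr_p\{\iota_T>\log M\}\le B_3/B'$ for every query rule, where $B_3$ depends only on $\alpha$ and $\eta$.

The success probability is therefore at most $B_3/B'+o(1)$, which is below $1-\beta$ when $B'$ is large. Randomized controllers are mixtures of deterministic ones, so the bound applies to them too. Theorem 1 with $\delta=\frac12$ gives the matching upper bound on $T^*$. ∎

### A.5 The exponential bound

Put $\kappa=(1+\rho)/2$, $a=\lambda/(1+\rho)$ and $p_0=\alpha/2$. Define $Y$ and $Y'$ by

$$1+Y=\frac1{2p_0(1-p_0)}\ge\frac1\alpha,\qquad1+Y'=e^a(1+Y).$$

For $\theta\ge0$, let $\Delta(\theta)=(1-p_0)^\theta-p_0^\theta$ and $\zeta(\theta)=p_0\Delta(\theta)(1-e^{-a})/a$. Then $0\le\zeta(\theta)\le\theta p_0\log(1/p_0)\le\theta/e$. By continuity, some $\theta\in[\rho/2,\rho]$ satisfies $\theta+2\zeta(\theta)=\rho$. Fix this $\theta$, and write $\Delta$ and $\zeta$ for the corresponding values.

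Let $\omega=(1+\theta)/2=\kappa-\zeta$, so that $\frac12\le\omega\le\frac23$. Define

$$\chi(y)=\begin{cases}\big((1+y)/2\big)^{2\omega^2},&0\le y\le1,\\ \cosh(\omega z),&y=\cosh z\ge1,\end{cases}\qquad\quad\psi(y)=\frac{\chi(y)}{(1+y)^\kappa}.$$

**Lemma 5** (Properties of the correction).

*(a) If $u_0,u_1\ge0$ and $u_0u_1\le\frac14$, then*
$$\chi(u_0e^a+u_1e^{-a})+\chi(u_0e^{-a}+u_1e^a)\le2\cosh(\omega a)\,\chi(u_0+u_1).$$

*(b) The function $\psi$ is nondecreasing on $[0,Y]$, with values in $[\frac12,1]$. On $[Y,Y']$ it is at least $\psi(Y)$.*

*Proof.* The function $\chi$ is continuously differentiable, with $\chi(1)=1$ and $\chi'(1)=\omega^2$. Direct differentiation gives the following table.

| Quantity | $0\le y\le1$ | $y=\cosh z>1$ | Behavior in $y$ |
|---|---|---|---|
| $\chi'$ | $\omega^2((1+y)/2)^{2\omega^2-1}$ | $\omega\sinh(\omega z)/\sinh z$ | nonincreasing |
| $y\chi'/\chi$ | $2\omega^2y/(1+y)$ | $\omega\tanh(\omega z)/\tanh z$ | nondecreasing |
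| $(1+y)\chi'/\chi$ | $2\omega^2$ | $\omega\tanh(\omega z)/\tanh(z/2)$ | nonincreasing |

The last column uses $2\omega^2\le1$ and two facts about $0<c\le c'$. The ratio $\sinh(cz)/\sinh(c'z)$ is nonincreasing in $z>0$, and $\tanh(cz)/\tanh(c'z)$ is nondecreasing. Both follow by logarithmic differentiation, since $x\coth x$ increases and $x/\sinh x$ decreases.

(a) Put $y=u_0+u_1$. The two arguments on the left are $y\cosh a\pm(u_0-u_1)\sinh a$, and $(u_0-u_1)^2\ge y^2-1$. The first row shows that $\chi$ is concave, so moving these arguments toward their midpoint can only increase the sum.

If $y=\cosh z\ge1$, the sum is therefore at most
$$\chi(\cosh(z+a))+\chi(\cosh(z-a))=2\cosh(\omega a)\chi(y).$$

If $y<1$, the sum is at most $2\chi(y\cosh a)$. By the second row, $\chi(y\cosh a)/\chi(y)$ is nondecreasing in $y$. Its value at $y=1$ is $\cosh(\omega a)$, which completes (a).

(b) For $y\ge1$, write $1/(1+y)=2p(1-p)$ with $p\le\frac12$. Then $z=\log\frac{1-p}p$, and

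$$\psi(y)=2^{\omega-1}S(p)(1+y)^{-\zeta},\qquad S(p)=p^{1+\theta}+(1-p)^{1+\theta}\le1. \tag{10}$$

The point $Y$ corresponds to $p_0$, and $Y'$ corresponds to some $p_1\le e^{-a}p_0$. On $[0,p_0]$ we have $-S'\ge\Delta$. Hence

$$\log\frac{S(p_1)}{S(p_0)}\ge S(p_1)-S(p_0)\ge p_0(1-e^{-a})\Delta=a\zeta.$$

By (10), $\psi(Y')\ge\psi(Y)$. The third row shows that $\log\psi$ is concave as a function of $\log(1+y)$. It follows that $\psi$ is nondecreasing on $[0,Y]$ and at least $\psi(Y)$ on $[Y,Y']$. Finally, $\psi(0)=2^{-2\omega^2}\ge\frac12$, and $\psi(Y)\le1$ by (10). ∎

*Proof of Theorem 3.* At a history with likelihoods $L_k$, put $v_k=(\nu_kL_k)^{1/(1+\rho)}$ and $V=\sum_kv_k$. The controller's weights are $v_k/V$.

**The potential.** Let $Z=\sum_{j\ne k}v_jv_k$, summed over ordered pairs. For a check $q$, let $V_0$ and $V_1$ be the total $v$-weights predicting $0$ and $1$. The pairs separated by $q$ have weight $Z_q=2V_0V_1$. The selected check maximizes $Z_q$. For this check put $y=Z/Z_q-1$, so that $y\le Y$ by (2). Define

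$$\Phi=Z^\kappa\psi(y)=Z_q^\kappa\,\chi(y).$$

**One round.** Write $y=u_0+u_1$, where $u_iZ_q\le V_i^2$ is the weight of pairs that both predict $i$. Then $u_0u_1\le\frac14$. Either answer multiplies $Z_q^\kappa$ by $\sqrt{\eta(1-\eta)}=1/(2\cosh(\kappa a))$. For the same check, the ratio $Z/Z_q-1$ becomes one of

$$y_\pm=u_0e^{\pm a}+u_1e^{\mp a}\le Y'.$$

The next selected check has ratio $y_{\rm new}\le\min\{y_\pm,Y\}$. Lemma 5(b) gives $\psi(y_{\rm new})\le\psi(y_\pm)$. By Lemma 5(a), the potentials after the two answers satisfy

$$\Phi_++\Phi_-\le\frac{\cosh(\omega a)}{\cosh(\kappa a)}\,\Phi=:e^{-c}\,\Phi.$$

**The contraction rate.** Convexity of $\log\cosh$ gives

$$c\ge\zeta a\tanh(\omega a)\ge p_0\Delta\,(1-e^{-a})\tanh(a/2).$$

We have $a\ge3\lambda/4$, $1-e^{-\lambda}\ge\gamma$ and $\tanh(\lambda/2)=\gamma$. By concavity, each of the last two factors is at least $3\gamma/4$. Since $p_0/(1-p_0)\le\alpha$, we also have $\Delta\ge(3/4)^{1/3}(1-\alpha^\theta)\ge0.9(1-\alpha^{\rho/2})$. Therefore

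$$c\ge\tfrac14\alpha\gamma^2(1-\alpha^{\rho/2}).$$

Initially $\Phi\le V^{1+\rho}\le n^\rho$, by Hölder's inequality. At every history $\Phi\ge Z^\kappa/2$. Summing over all histories of length $T$ gives

$$\sum Z^\kappa\le2n^\rho e^{-cT}. \tag{11}$$

**The failure probability.** At a final history, let $E=\{k:v_k\le(1-\delta)V\}$ and $V_E=\sum_{k\in E}v_k$. Then

$$Z=\sum_kv_k(V-v_k)\ge\delta VV_E\ge\delta V_E^2.$$

The probability of reaching this history and failing is $\sum_{k\in E}v_k^{1+\rho}\le V_E^{1+\rho}\le(Z/\delta)^\kappa$. Together with (11), this proves (4).

For $\rho=1/(5\log(1/\alpha))\le\frac13$, we have $\frac14(1-\alpha^{\rho/2})=\frac14(1-e^{-1/10})>\frac1{43}$. This proves (5). ∎

### A.6 Comparisons with the best controller

*Proof of Proposition 1.* Fix $\alpha'>\alpha_0(\mathcal G)$. There is a distribution $w$, not a point mass, such that $2w(q)(1-w(q))\le\alpha'(1-\|w\|_2^2)$ for all $q$.

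Run the controller against a reference source that sends the $w$-majority prediction through $W$. Call the resulting law $\mathbb P_0$. Let $n_k$ be the expected number of rounds under $\mathbb P_0$ in which candidate $k$ disagrees with that majority. Let $i$ be the most probable output under $\mathbb P_0$. The minority mass of a check is at most $2w(q)(1-w(q))$, so

$$\sum_kw_kn_k\le T\alpha'(1-\|w\|_2^2)\le2T\alpha'(1-w_i).$$

Some $k\ne i$ therefore has $n_k\le2T\alpha'$. The output differs from $k$ with probability at least $\frac12$ under $\mathbb P_0$, and at most $\beta$ under target $k$. The chain rule and data processing give

$$2T\alpha'\gamma\lambda\ge\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\ge\tfrac12\log\frac1{4\beta}.$$

Letting $\alpha'\downarrow\alpha_0(\mathcal G)$ proves the first bound. The second is Fano's inequality, since each answer carries at most $I(\frac12)\le\gamma^2$ nats. ∎

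Below we use $2\gamma^2\le\gamma\lambda\le\gamma^2/\eta_0$.

*Proof of Corollary 1.* The upper bound is (5) with $\delta=\frac12$. For the lower bound, take a random pool with $p=\alpha$, and let $N$ be the least square that is at least $36\log n/\alpha$.

Two graphs disagree on an edge with probability at least $3\alpha/2$. By a Chernoff bound, the pool has coverage $\alpha$ except with probability $n^2e^{-\alpha N/12}\le1/n$. Also, each edge appears in at most $2\alpha n$ graphs, except with probability $Ne^{-\alpha n/3}=o(1)$. Taking $w$ uniform in (2) then gives $\alpha_0(\mathcal G)\le5\alpha$. Proposition 1 supplies the $\log(1/\beta)$ term.

For the other term, apply Lemma 4 with $M=\sqrt n$, $\xi=\frac14$ and

$$T=\Big\lfloor\frac{\log n}{32\gamma\lambda\,\alpha\log(1/\alpha)}\Big\rfloor.$$

Both $T$ and $N$ are $O(n^{1/4}\log n)$, so the exceptional probability tends to zero uniformly in the parameters. By (7), (9) and Lemma 2, $\mathbb E_p\iota_T\le\frac18\log n$. Since $\mathbb E_pe^{-\iota_T}=1$, the negative part of $\iota_T$ has mean at most $1$. Hence

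$${\Pr}_p\{\iota_T>\log M\}\le\frac14+\frac2{\log n}.$$

Every $T$-round controller succeeds with probability at most $\frac12+o(1)<\frac78$. Both lower bounds hold on the same pool, and their maximum is at least half their sum. ∎

*Proof of Corollary 2.* Let $\alpha=\min\{\alpha_0(\mathcal G),\frac12\}\ge\alpha_0(\mathcal G)/2$. By Proposition 1, both $\log(4/\beta)/(\alpha\gamma^2)$ and $\log n/\gamma^2$ are $O(\mathrm{OPT})$.

Apply (4) with $\delta=\frac12$ and use $1-e^{-x}\ge x/(1+x)$. A sufficient budget is

$$\left\lceil\frac4{\alpha\gamma^2}\Big(1+\frac2{\rho\log(1/\alpha)}\Big)\Big(\rho\log n+\log\frac4\beta\Big)\right\rceil.$$

Expanding the product shows that its ratio to $\mathrm{OPT}$ is

$$O\!\left(\rho\log n+\frac1\rho+\frac{\min\{\log n,1/\alpha\}}{\log(1/\alpha)}\right).$$

The last term is at most $2\log n/\log\log n$ if $1/\alpha\ge\sqrt{\log n}$, and is $O(\sqrt{\log n})$ otherwise. The first two terms are $O(\log n/\log\log n)$ by the choice of $\rho$. ∎

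### A.7 Why a uniform start does not suffice for every target

Fix $\alpha<p<\frac12$ and $\epsilon\in(0,1)$. Take the empty graph together with $n-1$ random graphs as in A.4, with $N=\lceil\log n\rceil^2$. By Hoeffding's inequality, this pool has coverage $\alpha$ with probability tending to one.

Let $T\le(1-\epsilon)\log n/\log\frac1{1-p}$. Every set of $T$ edges is avoided by one of the random graphs, except with probability at most

$$N^T\exp\big(-(n-1)(1-p)^T\big)=o(1).$$

Whatever checks are asked, some rival then agrees with the empty graph on all of them. From a uniform start, the two have equal weight. If the empty graph is the target, $\pi_\star^{(T)}\le\frac12$ with certainty.

Thus, with a uniform start, concentration for every target can require order $\log n/\alpha$ rounds under any acquisition rule. The fixed-target forms of Theorems 1 and 3 need a different initialization, such as that of Lemma 1.
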